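# The Exact Complexity of Maximum Likelihood Voting in Multi-Issue Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Conitzer and Lang introduced maximum likelihood voting rules for $p$ binary issues, in which votes are CP-nets and the noise is governed by a distance threshold $k$. They proved that finding a winner is NP-hard for $k=1$ and polynomial for $k=p$, and they conjectured NP-hardness for the other thresholds.

We prove the conjecture and determine the exact complexity. For inputs of size $N$ with at most $\Delta$ parents per issue, winner determination takes $O(\log N\cdot\min\{k,p-k,\Delta,\log N\})$ queries to an NP oracle. It is complete for the corresponding class, already with two voters whose CP-nets respect a common order. In particular, with no bound on the number of parents, it is $\Theta_2^p$-complete when $k$ or $p-k$ is a positive constant, and $\mathrm{P}^{\mathrm{NP}}[\log^2N]$-complete when $\log p\le k\le p-\log p$.

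We also remove the decomposability and unanimity assumptions from the same authors' impossibility theorem for sequential voting, and characterize the sequential correspondences that are maximum likelihood estimators of positive noise models.

## 1 Introduction

One way to design a voting rule is to suppose that some decision is correct and that each vote is an imperfect observation of it. Once a noise model is fixed, the group can select the decision that makes the observed votes most probable. The resulting rule is a *maximum likelihood estimator* (MLE). The idea goes back to Condorcet. Conitzer and Sandholm [5] asked which common rules arise in this way, and Conitzer, Rognlie and Xia [4] and Pivato [16] related MLEs to the maximization of additive scores.

When a decision consists of several interdependent issues, there are too many alternatives to rank, and voters can report CP-nets [2] instead. Xia, Conitzer and Lang [19] developed the maximum likelihood approach in this setting. For $p$ binary issues they proposed *distance-based threshold models*, in which a local preference is informative only if its context is at Hamming distance less than $k$ from the correct decision. They showed that winner determination is NP-hard for $k=1$ and polynomial for $k=p$. They asked for the complexity at the other thresholds and conjectured that it is at least NP-hard. They also showed that no unanimous sequential correspondence [12] is the MLE of a *very weakly decomposable* noise model.

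Later work on the complexity of aggregating CP-nets has considered other objectives, such as Pareto and majority voting [13] and finding a consensus CP-net [1]. We know of no earlier result for $1<k<p$. For rankings the picture is more complete. Winner determination for the Kemeny rule, the classical MLE, is $\Theta_2^p$-complete [9], even for three voters [14]. Here $\Theta_2^p$ is polynomial time with logarithmically many NP queries.

In this paper, we classify the threshold rules by the number of NP queries they require. They turn out to fill the range from $\Theta_2^p$ to the class with $O(\log^2N)$ queries. Castro and Seara [3] studied the latter class, and Schnoebelen [18] encountered it in model checking. We are not aware of an earlier voting rule that is complete for it. All our hardness results hold for two voters.

The scores of these rules are sums of binomial coefficients and can have about $p$ bits. The complexity depends on how many different scores there are. We bound this number from below with a determinant, and we use a lattice algorithm [15] to turn the count into both a search procedure and a reduction. Frank and Tardos [7] used lattices for a related purpose, namely to shrink the weights of an optimization problem. The encoding of oracle computations by lexicographic maximization is due to Krentel [11].

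Finally, we consider sequential voting over arbitrary finite issue domains. We determine which sequential correspondences are MLEs when the noise may be correlated in any way within a vote.

## 2 Technical background

### 2.1 Voting with CP-nets

There are $p\ge2$ issues, with finite domains $D_1,\dots,D_p$ of size at least two. An *alternative* is a vector $x\in D_1\times\dots\times D_p$. A *CP-net* assigns to each issue $i$ a set of *parents*, and a table giving a ranking of $D_i$ for each setting of the parents. It thereby gives a ranking of $D_i$ in each *context*, that is, each setting of all the other issues. A *profile* is a list of $n\ge1$ CP-nets. A *correspondence* maps each profile to a nonempty set of winners.

As in [19], tables are written out in full. If a profile has size $N$ and its largest parent set has size $\delta$, then $np\le N$ and $2^\delta\le N$. We write $\log$ for the binary logarithm.

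A net is *$\mathcal O$-legal* if all parents of issue $i$ are among $1,\dots,i-1$, for every $i$. Let $c_i$ be a *local* correspondence, which maps lists of rankings of $D_i$ to nonempty subsets of $D_i$. On $\mathcal O$-legal profiles, $Seq(c_1,\dots,c_p)$ elects $x$ if, for every $i$, the correspondence $c_i$ elects $x_i$ from the voters' rankings of $D_i$ given $x_1,\dots,x_{i-1}$.

A local correspondence is a *ranking scoring correspondence* if, for some real function $\psi$, it elects from every list $(B_1,\dots,B_n)$ exactly the values $y$ that maximize $\sum_t\psi(B_t,y)$.

### 2.2 Noise models

A *noise model* gives a distribution $\pi(\cdot\mid x)$ on CP-nets for each alternative $x$. Nets that give the same rankings in all contexts are identified, and cyclic nets are allowed. The correspondence $MLE_\pi$ elects from $(V_1,\dots,V_n)$ the maximizers of $\prod_t\pi(V_t\mid x)$.

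The model is *positive* if all its probabilities are nonzero. It is *very weakly decomposable* if, given $x$, the rankings for different pairs of issue and context are independent.

For binary issues we take $D_i=\{-1,+1\}$, and write $f_i(a)$ for the value of issue $i$ that a net prefers in context $a$. Hamming distance is written $|a-a'|$.

**Definition 1 ([19])** *Let $1\le k\le p$ and $\frac12<q<1$. The threshold model $\pi_{k,q}$ is the very weakly decomposable model in which $f_i(a)=x_i$ has probability $q$ if $|a-x_{-i}|\le k-1$, and probability $\frac12$ otherwise.*

The number of informative contexts does not depend on $x$. Hence the log-likelihood is an increasing affine function of the *score*
$$F(x)=\sum_{\text{voters}}\ \sum_{i=1}^p x_i\,Tf_i(x),\qquad\text{where}\quad Tf_i(x)=\sum_{a:\ |a-x_{-i}|\le k-1}f_i(a).$$
The winners are the maximizers of $F$, whatever $q$ is. If $f_i$ depends only on a set $S$ of $s$ issues, then
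$$Tf_i(x)=\sum_{a\in\{\pm1\}^S}f_i(a)\,\lambda_{s,|a-x_S|},\qquad \lambda_{s,j}=\sum_{t=0}^{k-1-j}\binom{p-1-s}{t}.\tag{1}$$
Thus $Tf_i(x)$ depends only on $x_S$, and $F(x)$ can be computed in polynomial time. Throughout, $\binom ab=0$ unless $0\le b\le a$.

### 2.3 Oracle classes and lattices

We write $\mathrm P^{\mathrm{NP}}[t(N)]$ for the class of languages decidable in polynomial time with $O(t(N))$ adaptive queries to an NP oracle. In this notation, $\Theta_2^p=\mathrm P^{\mathrm{NP}}[\log N]$. Completeness refers to polynomial-time many-one reductions.

We use the following theorem of Micciancio and Voulgaris [15]. *Given a rational basis of a lattice of rank $d$ and a rational target, a lattice vector closest to the target in Euclidean norm can be found deterministically in time $2^{O(d)}$ times a polynomial in the input length.*

## 3 Distance-based threshold models

Checking whether a fully specified alternative wins is in coNP, so that question does not capture the task of finding a winner. As is usual in judgment aggregation [6], we ask instead how a given issue is decided. Let $k(p)\in\{1,\dots,p\}$ and $\Delta(p)\ge0$ be integer functions computable in time polynomial in $p$.

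**Definition 2** *An instance of* WINNER$(k,\Delta)$ *consists of a profile over $p$ binary issues with at most $\Delta(p)$ parents per issue, and an issue $i$. The question is whether some winner under threshold $k(p)$ has $x_i=+1$.*

Taking $\Delta(p)=p-1$ imposes no restriction. The complexity is governed by
$$\mu(p)=\min\{k(p),\ p-k(p),\ \Delta(p)\}.$$
When $\mu(p)=0$, the score is linear in $x$ and the problem is easy. Our main theorem treats $\mu(p)\geq1$.

**Theorem 1** *Suppose that $\mu=\Theta(\gamma)$ for a nondecreasing function $\gamma\ge1$. Then* WINNER$(k,\Delta)$ *is complete for*
$$\mathrm P^{\mathrm{NP}}\big[\log N\cdot\min\{\gamma(N),\log N\}\big].$$
*Hardness holds for profiles of two $\mathcal O$-legal CP-nets in which all winners agree on the given issue.*

Since all winners agree, the hardness does not depend on how ties are broken. The theorem would fail with one voter in place of two: for $k=1$, the unique winner for a single acyclic net is that voter's best alternative.

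The main special cases need no monotonicity assumption. The first proves the conjecture of [19].

**Corollary 1** *Suppose that $\mu(p)\ge1$ for all large $p$. The following hold for arbitrary profiles, and also for two $\mathcal O$-legal voters.*

1. *Deciding whether $\max_xF(x)$ is at least a given integer is NP-complete, and finding a winner is NP-hard.*
2. *If $\mu$ is bounded,* WINNER$(k,\Delta)$ *is $\Theta_2^p$-complete.*
3. *If $\mu(p)=\Omega(\log p)$,* WINNER$(k,\Delta)$ *is $\mathrm P^{\mathrm{NP}}[\log^2N]$-complete.*

These results follow from two propositions that apply to each threshold separately. The first is the upper bound. For $k=\lfloor p/2\rfloor$, ordinary binary search on the score would use about $p$ queries. Most of these can be replaced by lattice computations in dimension $O(\log N)$, which take polynomial time.

**Proposition 1** *Given a threshold $k$, an issue $i$, and a profile of size $N$ whose largest parent set has size $\delta$, one can decide whether some winner has $x_i=+1$ in polynomial time with $O(\min\{k,p-k,\delta\}\log N)$ NP queries.*

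The second proposition shows that two voters can express a lexicographic objective of matching length. Circuits have binary AND gates and NOT gates, the value $+1$ stands for true, and the size of a circuit counts both inputs and gates.

**Proposition 2** *Let $p$ exceed a suitable absolute constant, and suppose that $g=\min\{k,p-k,\Delta,\lfloor\log p\rfloor\}\ge1$. Let $\Gamma$ be a circuit of size at most $p^{1/4}$ whose first $\ell$ inputs are distinguished, where $0\le\ell\le(g\log p)/100$. In time polynomial in $p$, one can construct an integer $\tau$ and two $\mathcal O$-legal nets on $p$ issues, with at most $\Delta$ parents per issue, such that under threshold $k$:*

1. *$\max_xF(x)\ge\tau$ if and only if $\Gamma$ is satisfiable;*
2. *if $\Gamma$ is satisfiable, then for every winner $x$, the string $(x_1,\dots,x_\ell)$ is the lexicographically largest one that extends to a satisfying input of $\Gamma$.*

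All proofs are given in the appendix.

## 4 Characterization of sequential MLE correspondences

We now allow arbitrary finite issue domains. The impossibility theorem of [19] leaves two questions open. Can correlated noise justify a unanimous sequential correspondence, and what happens without unanimity? The next theorem answers both.

**Definition 3** *A local correspondence is* fixed *if it outputs the same single value on every list of rankings. It has a* permanent winner *if some value belongs to its output on every list.*

**Theorem 2** *There is a positive noise model whose MLE equals $Seq(c_1,\dots,c_p)$ on all $\mathcal O$-legal profiles if and only if*

1. *every $c_i$ is a ranking scoring correspondence, and*
2. *whenever $i<j$ and $c_i$ is not fixed, $c_j$ has a permanent winner.*

A correspondence is *unanimous* if an alternative that is best for every voter is the only winner. If $Seq(c_1,\dots,c_p)$ is unanimous, then each $c_i$ elects exactly the top value from a single ranking. So no $c_i$ is fixed, and none has a permanent winner.

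**Corollary 2** *No unanimous sequential correspondence is the MLE of a positive noise model, whether or not the model is decomposable.*

Positivity is implicit in [19], where the proof divides by probabilities. The following example shows that it is needed there as well.

**Example 1** *Take two issues with values $0$ and $1$. Let each local rule elect $0$ if all voters prefer $0$, and elect $1$ otherwise. The sequential composition is unanimous.*

*Given $x$, generate a net as follows. If $x_1=0$, it prefers $0$ on issue 1 in both contexts. If $x_2=0$, it prefers $0$ on issue 2 in context $x_1$. All other entries are independent fair coins. Each possible net then has probability $\frac12,\frac14,\frac18,\frac1{16}$ under $00,01,10,11$, respectively. The MLE therefore elects the first of these alternatives under which all votes are possible, and this is the sequential winner.*

## 5 Conclusion

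In the threshold family of [19], only $k=p$ escapes NP-hardness once an issue may have a parent. The number of NP queries in our classification grows with the distance of $k$ from the two ends of its range, until that distance reaches $\log p$. Whether the resulting classes are distinct is an open question in complexity theory. For sequential voting, we found that the obstacle to a maximum likelihood interpretation does not come from decomposability.

Our upper bound uses the fact that tables are written out in full. It would be interesting to classify the problem for succinct tables. We also leave open the complexity for a single acyclic voter at intermediate thresholds, and the approximability of the optimal score.

## References

[1] A. M. H. Ali, B. Yang, and S. Zilles. Approximation algorithms for preference aggregation using CP-nets. In *Proceedings of AAAI*, 2024.

[2] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.

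[3] J. Castro and C. Seara. Complexity classes between $\Theta_k^P$ and $\Delta_k^P$. *RAIRO Informatique Théorique et Applications*, 30(2):101–121, 1996.

[4] V. Conitzer, M. Rognlie, and L. Xia. Preference functions that score rankings and maximum likelihood estimation. In *Proceedings of IJCAI*, 2009.

[5] V. Conitzer and T. Sandholm. Common voting rules as maximum likelihood estimators. In *Proceedings of UAI*, 2005.

[6] U. Endriss, R. de Haan, J. Lang, and M. Slavkovik. The complexity landscape of outcome determination in judgment aggregation. *Journal of Artificial Intelligence Research*, 69, 2020.

[7] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[8] I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58:300–321, 1985.

[9] E. Hemaspaandra, H. Spakowski, and J. Vogel. The complexity of Kemeny elections. *Theoretical Computer Science*, 349:382–391, 2005.

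[10] H. Joris, C. Oestreicher, and J. Steinig. The greatest common divisor of certain sets of binomial coefficients. *Journal of Number Theory*, 21, 1985.

[11] M. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36:490–509, 1988.

[12] J. Lang and L. Xia. Sequential composition of voting rules in multi-issue domains. *Mathematical Social Sciences*, 57:304–324, 2009.

[13] T. Lukasiewicz and E. Malizia. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. *Artificial Intelligence*, 272, 2019.

[14] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[15] D. Micciancio and P. Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *SIAM Journal on Computing*, 42(3):1364–1391, 2013.

[16] M. Pivato. Voting rules as statistical estimators. *Social Choice and Welfare*, 40, 2013.

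[17] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17:71–74, 1975.

[18] Ph. Schnoebelen. Oracle circuits for branching-time model checking. In *Proceedings of ICALP*, 2003.

[19] L. Xia, V. Conitzer, and J. Lang. Aggregating preferences in multi-issue domains by using maximum likelihood estimators. In *Proceedings of AAMAS*, 2010.

## Appendix: proofs

The proofs of both propositions use the following notions. For $v\in\mathbb Z^d$ and an integer $H\ge1$, let
$$A(v,H)=\{\alpha\cdot v:\ \alpha\in\mathbb Z^d,\ \|\alpha\|_\infty\le H\}.$$
An integer $t\ge0$ is a *scale* of a finite set $A\subset\mathbb Z$ if some difference of two elements of $A$ lies in $[2^t,2^{t+1})$. Let $\sigma(A)$ be the number of scales of $A$.

**Claim 1** *(a) $|A|\le2^{\sigma(A)}$. (b) The number $s=\sigma(A(v,H))$ satisfies $s\le2d\log(4sH+1)$.*

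**Proof of Claim 1:** (a) We use induction on $|A|$, the case $|A|\le1$ being trivial. Let the diameter of $A$ lie in $[2^t,2^{t+1})$. Split $A$ into the elements below $\min A+2^t$ and the rest. Both parts are nonempty and have diameter less than $2^t$, so each has at most $\sigma(A)-1$ scales. The induction hypothesis gives the bound.

(b) At least $s/2$ scales have the same parity. Choose one difference at each of them. Each chosen number exceeds the sum of the smaller ones, so all subset sums are distinct. These sums lie in $A(v,2sH)$, and hence $2^{s/2}\le(4sH+1)^d$. □

**Claim 2** *There is a procedure, called a* probe, *that takes $v$, $H$ and rationals $z$ and $\rho>0$, runs in time $2^{O(d)}$ times a polynomial, and does one of the following:*

- *it correctly reports that $A(v,H)\cap[z-\rho,z+\rho]=\emptyset$; or*
- *it returns $\alpha\in\mathbb Z^d$ with $\|\alpha\|_\infty\le2dH$ and $|\alpha\cdot v-z|\le2\rho$.*

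**Proof of Claim 2:** Use [15] to find a point closest to $(0,\dots,0,z/\rho)$ in the rank-$d$ lattice
$$\Big\{\Big(\frac{\alpha}{dH},\ \frac{\alpha\cdot v}{\rho}\Big):\alpha\in\mathbb Z^d\Big\}.$$
If its distance is at most 2, return its $\alpha$, which satisfies both bounds. Otherwise report that the intersection is empty. This is correct, because an element of the intersection would give a lattice point at distance at most $\sqrt2$. □

**Proof of Proposition 1:** We first describe the search procedure.

**Claim 3** *An unknown $M\in A(v,H)$ can be found in time $2^{O(d)}$ times a polynomial, using at most $3\sigma(A(v,2dH))$ questions of the form "is $M\ge z$?".*

**Proof of Claim 3:** We maintain a closed interval that contains $M$ and whose length $L$ is a power of two. Initially it is centred at 0, and $L$ is the least power of two exceeding $2H\|v\|_1+1$. Each round halves $L$. Once $L<1$, the integer $M$ is determined.

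In a round, divide the interval into 16 equal closed pieces and probe each one, with $\rho=L/32$. Say that a piece *survives* if its probe returns a vector. Any piece containing $M$ survives.

If all surviving pieces lie among eight consecutive pieces, take the union of those eight as the new interval. No question is needed.

Otherwise, halve the interval by asking about its midpoint. In this case two surviving pieces have centres at distance between $L/2$ and $15L/16$. Their probes give elements of $A(v,2dH)$ within $L/16$ of those centres, so these elements differ by between $3L/8$ and $17L/16$. Hence one of $\log L-2$, $\log L-1$ and $\log L$ is a scale of $A(v,2dH)$. Charge the question to that scale. Each scale is charged at most three times. □

If $k=p$ or $\delta=0$, every $Tf_i$ is constant. Then $F$ is linear and no queries are needed.

Otherwise, let $M=\max_xF(x)$. By (1), "is $M\ge z$?" is an NP query. Once $M$ is known, one more query decides whether some $x$ has $F(x)\geq M$ and $x_i=+1$. There are three ways to place $M$ in a set $A(v,H)$.

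- Each sum $Tf_i$ has at most $p^{k-1}$ terms, so $|M|\le N^k$. We can take $v=(1)$ and $H=N^k$.
- Write $Tf_i$ as the sum over all contexts minus the sum over contexts at distance at least $k$. The first sums contribute $e\,2^{p-1-\delta}$ to $F$, where $e$ is an integer with $|e|\le np2^\delta\le N^2$. Each second sum has at most $p^{p-k-1}$ terms. We can take $v=(2^{p-1-\delta},1)$ and $H=N^{p-k+1}$.
- Enlarge every parent set to size $\delta$ and apply (1). We can take $v=(\lambda_{\delta,0},\dots,\lambda_{\delta,\delta})$ and $H=N^2$.

In each case $d\le1+\log N$ and all numbers have polynomially many bits. So the procedure of Claim 3 runs in polynomial time, and $s=\sigma(A(v,2dH))$ is at most polynomial in $N$. Substituting this into the right-hand side of Claim 1(b) gives $s=O(d\log(NH))$.

The three choices thus use $O(k\log N)$, $O((p-k)\log N)$ and $O(\delta\log N)$ queries, respectively. We use the best one. **(End of the proof of Proposition 1.)** □

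**Proof of Proposition 2:** We first show that certain binomial coefficients have many distinct combinations with small coefficients. From these we extract lexicographic weights, and then we realize the weights with two voters.

The first step bounds a greatest common divisor. Such divisors were studied in [10], and the determinant we use is of a classical kind (see [8]). We derive the estimate directly.

**Claim 4** *Let $1\le h\le\min\{r,m-r\}$ and $H\ge\sqrt m$, where all four parameters are integers. Let $v=(v_0,\dots,v_{2h})$ with $v_j=\binom{m-j}{r-j}$. Then $|A(v,H)|\ge\left(\frac m{2h}\right)^{h/4}$.*

**Proof of Claim 4:** Let $G=\gcd(v_0,\dots,v_{2h})$. We first prove that
$$v_0/G\ge\Big(\frac m{2h}\Big)^{h/2}.\tag{2}$$

Consider the numbers $\binom{m-s}{r-t}$ with $0\le t\le s\le2h$. Each counts the $r$-subsets of an $m$-set that have a prescribed intersection with a fixed $s$-set, so each is at most $v_0$. Those with $s=t$ are the $v_j$. The others are integer combinations of the $v_j$, by induction on $s-t$ and the identity
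$$\binom{m-s}{r-t}=\binom{m-s+1}{r-t}-\binom{m-s}{r-t-1}.$$
So $G$ is the greatest common divisor of the whole family. Replacing $r$ by $m-r$ changes neither the family nor $v_0$. In proving (2), we may therefore assume that $r\ge m/2$.

Put $b=r-h\ge0$ and $n_i=m-h-i$ for $0\le i\le h$. Then $n_i\ge b$, because $m-r\ge h$. Consider the matrix with entries
$$\binom{n_i}{b+j}=\binom{n_i}{b}\binom{n_i-b}{j}\Big/\binom{b+j}{j},\qquad0\le i,j\le h.$$
All its entries belong to the family, so its determinant is divisible by $G^{h+1}$. Since the $n_i$ are consecutive integers, Vandermonde's formula gives $\det\big(\binom{n_i-b}{j}\big)_{i,j}=\pm1$. Our determinant is therefore nonzero, and
$$G^{h+1}\le\frac{\prod_{i=0}^h\binom{n_i}{b}}{\prod_{j=0}^h\binom{b+j}{j}}\le\frac{v_0^{h+1}}{(r/h)^{h(h+1)/2}}.$$
The last step uses $\binom{b+j}{j}=\prod_{t=1}^j(1+b/t)\ge(r/h)^j$. This proves (2).

Now return to the original $r$. Every multiple of $G$ can be written as $\sum_j\alpha_jv_j$ with integer coefficients. For $1\le j\le2h$ we have
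$$(m-j+1)v_j=(r-j+1)v_{j-1},\qquad1\le m-j+1\le m.$$
For $j=2h,\dots,1$ in turn, use this identity to reduce $\alpha_j$ modulo $m-j+1$, carrying into $\alpha_{j-1}$. This shows that every multiple of $G$ is congruent modulo $v_0$ to a sum $\sum_{j\ge1}\alpha_jv_j$ with $0\le\alpha_j<m$. Such sums therefore take at least $v_0/G$ values.

Writing each coefficient with two digits in base $H$ expresses each sum as $y+Hy'$ with $y,y'\in A(v,H)$. Hence $|A(v,H)|^2\ge v_0/G$, and (2) gives the claim. □

For the rest of the proof, let
$$m=p-2,\quad r=k-1,\quad h=\lfloor(g-1)/2\rfloor,\quad d=2h+1,\quad H=\lceil\sqrt p\,\rceil,$$
and let $v_j=\binom{m-j}{r-j}$ for $0\le j\le2h$. We have $h\le g-1\le\min\{r,m-r\}$, $v_0\ge1$, and $d\le g\le\min\{\Delta,\log p\}$.

**Claim 5** *In time polynomial in $p$, one can find $\alpha^1,\dots,\alpha^\ell\in\mathbb Z^d$ with $\|\alpha^i\|_\infty\le4dH$ such that the numbers $w_i=\alpha^i\cdot v$ are positive and satisfy $w_i>w_{i+1}+\dots+w_\ell$.*

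**Proof of Claim 5:** We have $\log|A(v,H)|\ge(g\log p)/32$. For $g\le2$, this holds because $|A(v,H)|=2H+1$. For $g\ge3$, it follows from Claim 4, since $h\ge g/4$ and $m/(2h)\ge\sqrt p$ for large $p$. By Claim 1(a), the set $A(v,H)$ has at least $(g\log p)/32$ scales.

For each integer $t\ge0$ with $2^t\le2H\|v\|_1$, run a probe with coefficient bound $2H$, centre $z=3\cdot2^{t-1}$ and radius $\rho=2^{t-1}$. There are $O(p)$ probes, and each takes polynomial time because $d\le\log p$.

If $t$ is a scale of $A(v,H)$, then $A(v,2H)$ meets $[2^t,2^{t+1}]$, so the probe returns a vector. Any vector $\alpha$ returned for $t$ satisfies
$$\|\alpha\|_\infty\le4dH,\qquad2^{t-1}\le\alpha\cdot v\le5\cdot2^{t-1}.$$

Among the $t$ for which a vector is returned, keep a most frequent residue class modulo 3. This leaves at least $(g\log p)/96\ge\ell$ vectors. For a retained $t$, the values belonging to smaller retained indices sum to at most $5\cdot2^{t-1}(\frac18+\frac1{64}+\cdots)<2^{t-1}$. Take any $\ell$ retained vectors, in decreasing order of $t$. □

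*The two voters.* Each issue will be a *source* or a *sink*. There is a source for each input and each gate of $\Gamma$, and the distinguished inputs are issues $1,\dots,\ell$. There are also auxiliary sources $z_1,\dots,z_{2h}$. On every source, voter 1 unconditionally prefers $+1$ and voter 2 unconditionally prefers $-1$. These contributions to $F$ cancel.

All parents of a sink are sources. Placing the sources first makes both nets $\mathcal O$-legal. A sink $y$ on which the voters have tables $f$ and $f'$ contributes $x_y(Tf+Tf')(x)$ to $F$. By (1), the second factor depends only on sources, and $x_y$ occurs nowhere else in $F$. So we can maximize over each sink separately, which gives it the *value* $|(Tf+Tf')(x)|$.

For a source $u$, the table $a\mapsto a_u$ copies $u$. For a non-auxiliary source $u$ and $0\le j\le2h$, we also use the table
$$\varphi_{u,j}(a)=\begin{cases}-a_u&\text{if }a_{z_1}=\dots=a_{z_j}=-1,\\ a_u&\text{otherwise.}\end{cases}$$
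For $j=0$ the condition holds vacuously. These tables have at most $d\le\Delta$ parents and at most $p$ rows.

To compute $T$ for either table, pair the contexts that differ only at $u$. A pair contributes zero unless its other $m$ coordinates are at distance exactly $r$ from $x$. In that case only the member with $a_u=x_u$ is counted. There are $v_0$ such pairs. If all auxiliary sources are $+1$ in $x$, exactly $v_j$ of these pairs have $a_{z_1}=\dots=a_{z_j}=-1$. Hence:

- the copying table has $T$ equal to $v_0x_u$ for all $x$;
- $|T\varphi_{u,j}(x)|\le v_0$ for all $x$;
- $T\varphi_{u,j}(x)=(v_0-2v_j)x_u$ if all auxiliary sources are $+1$.

The constant table $+1$ has $T$ equal to $\Lambda=\sum_{t<k}\binom{p-1}{t}\ge v_0$. For either sign $\varepsilon$, we obtain three types of sink.

| Type | Voter 1 | Voter 2 | Value |
|---|---|---|---|
| I | $+1$ | $\varepsilon a_u$ | $\Lambda+\varepsilon v_0x_u$ |
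| II | $a_u$ | $\varepsilon a_{u'}$ | $v_0+\varepsilon v_0x_ux_{u'}$ |
| III | $+1$ | $\varepsilon\varphi_{u,j}$ | $\Lambda+\varepsilon\,T\varphi_{u,j}(x)$ |

*The objective.* Take a sink of type I with sign $\varepsilon$ and a sink of type III with sign $-\varepsilon$, both for the same $u$. Their total value is $2\Lambda$ plus a term of absolute value at most $2v_0$. This term equals $2\varepsilon v_jx_u$ when all auxiliary sources are $+1$.

For each $i\le\ell$ and each $j$, include $|\alpha^i_j|$ such pairs, with $u=i$ and with $\varepsilon$ the sign of $\alpha^i_j$. The number of pairs is $W\le4\ell d^2H=O(\sqrt p\log^4p)$. Up to a known constant, their total value is a function $E$ with $|E|\le2Wv_0$. When all auxiliary sources are $+1$,
$$E(x)=2\sum_{i\le\ell}w_ix_i.\tag{3}$$

*The constraints.* Write $\bar x_u=(1+x_u)/2\in\{0,1\}$. Let $Q(x)$ be the sum of the following penalties, the first of which is due to Rosenberg [17]:

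- $4(\bar x_u\bar x_{u'}-2\bar x_u\bar x_o-2\bar x_{u'}\bar x_o+3\bar x_o)$ for each AND gate $o$ with inputs $u,u'$;
- $1+x_ux_o$ for each NOT gate $o$ with input $u$;
- $1-x_u$ when $u$ is the output of $\Gamma$ or an auxiliary source.

Each penalty takes nonnegative integer values. We have $Q(x)=0$ exactly when $x$ describes an accepting computation of $\Gamma$ and all auxiliary sources are $+1$. As a polynomial in $x$, the function $Q$ has degree at most two and integer coefficients whose absolute values sum to $O(p^{1/4})$. So $O((W+1)p^{1/4})$ sinks of types I and II realize $-(4W+1)v_0Q(x)$, up to a known constant.

We have used $O(p^{3/4}\log^4p)$ issues, which is fewer than $p$ for large $p$. Add unused sources to make the number exactly $p$.

After maximizing over the sinks, the score is
$$K+E(x)-(4W+1)v_0Q(x)$$
for a constant $K$ that we can compute. Put $\tau=K-2Wv_0$. This score is at least $\tau$ when $Q(x)=0$, and less than $\tau$ when $Q(x)\ge1$. That proves part 1.

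If $\Gamma$ is satisfiable, every winner therefore has $Q(x)=0$ and maximizes (3) subject to this condition. By Claim 5, maximizing (3) is the same as maximizing $(x_1,\dots,x_\ell)$ lexicographically. That proves part 2. **(End of the proof of Proposition 2.)** □

**Proof of Theorem 1:** Membership follows from Proposition 1, because $\delta\le\min\{\Delta(p),\log N\}$ and $\mu(p)=O(\gamma(N))$ for $p\le N$.

For hardness we follow Krentel [11]. Consider a machine with a polynomial clock that makes $O(\log N\cdot\min\{\gamma(N),\log N\})$ queries to SAT on inputs of length $N$. We may assume that $N$ is large, since finitely many inputs can be handled by a table.

Let $p=N^e$, for an integer constant $e$ chosen below. Put $g=\min\{\mu(p),\lfloor\log p\rfloor\}$ and $\ell=\lfloor(g\log p)/100\rfloor$. Since $\mu=\Omega(\gamma)$ and $\gamma$ is nondecreasing,
$$\ell=\Omega\big(e\log N\cdot\min\{\gamma(N),\log N\}\big),$$
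with an implied constant that does not depend on $e$. For large enough $e$, the machine thus makes at most $\ell-1$ queries. Adding dummy queries, we may assume that it makes exactly $\ell-1$.

Construct a circuit $\Gamma$ whose distinguished inputs are $\ell-1$ proposed oracle answers, followed by a proposed result. Its other inputs are assignments for the queried formulas. The circuit simulates the machine on the given input, using the proposed answers. It checks that every formula answered "yes" is satisfied by its assignment, and that the machine halts with the proposed result.

Since $\ell\le N$ for large $N$, the size of $\Gamma$ is bounded by a polynomial in $N$ that does not depend on $e$. We choose $e$ large enough that this size is also at most $p^{1/4}$.

The true answers and the true result extend to a satisfying input. They form the lexicographically largest string that does so. Indeed, at its first difference, a larger string would either answer "yes" for an unsatisfiable formula or misreport the result of the true computation.

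Now apply Proposition 2. In the resulting two-voter profile, every winner has $x_\ell=+1$ if the machine accepts, and every winner has $x_\ell=-1$ if it rejects. □

**Proof of Corollary 1:** For part 1, membership in NP follows from (1). Hardness follows from Proposition 2 with $\ell=0$ and $p$ polynomially large in the size of the circuit. Given any winner, we can evaluate its score and compare it with $\tau$, so finding a winner is NP-hard.

Part 2 is Theorem 1 with $\gamma=1$.

For part 3, membership follows from Proposition 1 and $\delta\le\log N$. The hardness proof of Theorem 1 uses only the lower bound $\mu=\Omega(\gamma)$, so it applies with $\gamma(p)=\log p$. □

**Proof of Theorem 2:** We begin with the "if" part. Let $i$ be the first index for which $c_i$ is not fixed, or let $i=p$ if there is none. Choose scoring functions $\psi_l$ as follows.

- For $l=i$, take any scoring function of $c_i$.
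- For $l<i$, give score 0 to the fixed value and score $-K$ to all other values, where $K>\max\psi_i-\min\psi_i$.
- For $l>i$, take a scoring function of $c_l$ and subtract, for each ranking, the score of a chosen permanent winner. On any list, every value then has total score at most 0, with equality exactly for the winners.

For an $\mathcal O$-legal net $V$, let $s_x(V)=\sum_l\psi_l(B_l,x_l)$, where $B_l$ is the ranking of $D_l$ in $V$ given $x_1,\dots,x_{l-1}$. Sum $s_x$ over a profile of $n$ votes.

For any $x_1,\dots,x_i$, the terms with $l>i$ have maximum total 0. This maximum is attained exactly when each later value is a local winner given its predecessors. Departing from a fixed value before issue $i$ costs at least $nK$, which the term for issue $i$ cannot offset. So the maximizers of the sum are exactly the sequential winners.

Set $\pi(V\mid x)=\epsilon\exp(s_x(V))$ for $\mathcal O$-legal $V$, with $\epsilon>0$ so small that these numbers sum to less than 1 for every $x$. Spread the remaining probability uniformly over the other nets, which exist because $p\ge2$. This positive model has the required MLE.

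We now prove the "only if" part. Let $s_x(V)=\ln\pi(V\mid x)$, and let $C$ bound all the differences $|s_x(V)-s_{x'}(V)|$.

On profiles in which no issue has parents, the sequential outcome is the product of the local outcomes. Replicating a profile does not change an MLE, so replicating a list does not change the output of any $c_l$. For each $l$, fix a ranking $R_l$ of $D_l$ and a value $x_l^0\in c_l(R_l)$. This value wins on any number of copies of $R_l$.

For condition 1, let $V(B)$ be the net without parents that has ranking $B$ on issue $j$ and ranking $R_l$ on each other issue $l$. On the profile $(V(B_t))_t$, the alternative $(y,x^0_{-j})$ wins exactly when $y\in c_j(B_1,\dots,B_n)$, and this holds for at least one $y$. Hence $\psi(B,y)=s_{(y,x^0_{-j})}(V(B))$ is a scoring function for $c_j$.

For condition 2, suppose for contradiction that $i<j$, that $c_i$ is not fixed, and that $c_j$ has no permanent winner.

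Choose a list on which $c_i$ elects some value $a$, and a list, possibly the same one, on which it elects another value. Replicate them to a common length $n$, which can be arbitrarily large. Transform the first list into the second one vote at a time, stopping as soon as the output is not $\{a\}$. We obtain lists $\mathbf U$ and $\mathbf U'$ of length $n$ that differ in at most one position, with
$$a\in c_i(\mathbf U),\qquad b\in c_i(\mathbf U')\ \text{ for some }b\ne a.$$

Let $V(U,B)$ be the following $\mathcal O$-legal net. It has ranking $U$ on issue $i$. On issue $j$, it has ranking $B$ if $x_i=a$ and ranking $R_j$ otherwise. On every other issue $l$, it has ranking $R_l$. Write $[u,y]$ for the alternative with values $u$ and $y$ on issues $i$ and $j$, and values $x^0_l$ elsewhere. For $y\in D_j$ and a list $\mathbf B$ of $n$ rankings of $D_j$, put
$$e_y(U,B)=s_{[a,y]}(V(U,B))-s_{[b,x_j^0]}(V(U,B)),\qquad Z_y(\mathbf B)=\sum_{t=1}^ne_y(U_t,B_t).$$

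**Claim 6** *For every $\mathbf B$, we have $c_j(\mathbf B)=\arg\max_yZ_y(\mathbf B)$ and $0\le\max_yZ_y(\mathbf B)\le2C$.*

**Proof of Claim 6:** On the profile $(V(U_t,B_t))_t$, the alternative $[a,y]$ wins exactly when $y\in c_j(\mathbf B)$. This gives the equality and the lower bound. On the profile $(V(U'_t,B_t))_t$, the alternative $[b,x^0_j]$ wins, so $\sum_te_y(U'_t,B_t)\le0$ for all $y$. This sum differs from $Z_y(\mathbf B)$ in at most one term, and hence by at most $2C$. □

Call a distribution $\nu$ on rankings of $D_j$ *generic* if it has full support and gives different expected scores to any two values whose functions $\psi(\cdot,y)$ differ. Generic distributions are dense. Let $Y(\nu)$ be the set of values with maximum expected score.

If $\nu$ is generic and the $B_t$ are drawn independently from $\nu$, then $c_j(\mathbf B)=Y(\nu)$ with probability tending to 1, by the law of large numbers. This remains true if a bounded number of votes are overwritten.

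Choose a generic $\nu$ and a value $y\in Y(\nu)$. Since $y$ is not a permanent winner, it loses on some list. Perturbing the empirical distribution of that list gives a generic $\nu'$ with $y\notin Y(\nu')$. Choose $y'\in Y(\nu')$. None of these choices depends on $n$.

Call a position $t$ *active for $y$* if $e_y(U_t,\cdot)$ is not constant. Under $\nu$, the variable $Z_y$ is a sum of independent terms bounded in absolute value by $C$. Only finitely many functions $e_y(U,\cdot)$ occur, even as $b$ varies. So the variances of the active terms are bounded below by a positive constant.

If the number of active positions were unbounded as $n$ grows, Lyapunov's central limit theorem would give $\Pr(0\le Z_y\le2C)\to0$ along a subsequence. But Claim 6 shows that this probability tends to 1. So the number of positions active for $y$ is bounded. The same argument with $\nu'$ applies to $y'$.

Finally, set $B_t=R_j$ at every position that is active for $y$ or for $y'$. Then $Z_y-Z_{y'}$ does not depend on the remaining votes. For large $n$, sampling those votes from $\nu$ gives, with positive probability, a list on which $y$ wins. By Claim 6, $Z_y-Z_{y'}\ge0$. Sampling them from $\nu'$ likewise gives a list on which $y'$ wins and $y$ loses, so $Z_y-Z_{y'}<0$. This is a contradiction. **(End of the proof of Theorem 2.)** □
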